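# A bundle and sampling method with zero stopping tolerance for nonsmooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle and gradient sampling (GS) methods stop when a convex combination of nearby subgradients is shorter than some tolerance. For general convex functions, the known polynomial bounds on the work needed diverge as the tolerance tends to zero. We prove that the tolerance can be set to zero. Let $f$ be any convex function on $\mathbb R^n$ whose initial level set lies in a ball of radius $R$. Our method finds at most $n+1$ points in a ball of radius $\varepsilon$ whose subgradients contain the origin *exactly* in their convex hull. It uses $O(n^4\log^3 n\,\log(nR/\varepsilon))$ oracle calls in expectation. The analysis has two notable features. (i) The bound involves no Lipschitz constant, growth modulus, number of pieces or encoding length. (ii) A deterministic variant needs $n^{O(1)}\log(2R/\varepsilon)$ calls, and this dependence on $R/\varepsilon$ is optimal. As an application, we obtain finite termination on piecewise linear functions with a bound that does not involve the slopes of the pieces.

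## 1 Introduction

We study the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$
for a convex function $f$ that is known only through an oracle. Given $y$, the oracle returns $f(y)$ and one subgradient $g(y)$.

A single subgradient need not be small near a solution of (1). Bundle methods [12] and GS methods [1] therefore combine several subgradients. In the form that goes back to Goldstein [7], the stopping test asks for points $y_j$ in a ball of radius $\varepsilon$ such that
$$\operatorname{dist}\bigl(0,\operatorname{conv}\{g(y_j)\}\bigr)\le \nu. \tag{2}$$

Maleknia and Shamsi [20] merged the two families into a method that builds a local polyhedral model by sampling and then improves it by bundle steps. With zero tolerance, they prove asymptotic convergence. They also remark that a modification terminates finitely on piecewise linear functions under a Haar condition, and they observe a sudden jump to the solution in an experiment. This leads to our question: *can (2) be reached with $\nu=0$ for every convex function, and at what cost?*

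The case $\nu=0$ is qualitatively different from $\nu>0$. For $f(x)=|x_1|+\tau|x_2|$ with $0<\tau\le\nu$, the test can be passed anywhere on the $x_2$-axis. For $\nu=0$, it can be passed only near the minimizer, however small $\tau$ is. In general, (2) with $\nu=0$ implies that the center $x$ of the ball exactly minimizes an average $\sum_j\lambda_jf(\,\cdot+y_j-x)$ of translates of $f$ by vectors of length at most $\varepsilon$.

Earlier results are of three kinds.

- For $\nu>0$, complexity bounds for (2) are known for Lipschitz functions [3, 25] and convex functions [14]. Cutting plane methods also yield accuracy certificates [6, 22]. These bounds grow without limit as the tolerance tends to zero. Without convexity, deterministic methods need exponentially many calls even for $\nu>0$ [4, 13].
- The simplicial methods of Scarf [24] and Merrill [21] do reach $\nu=0$. Their guarantee is the size of a grid, which is exponential in $n$.
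- Exact solutions can be found with polynomially many calls when the problem has arithmetic or polyhedral structure. Grötschel, Lovász and Schrijver [8], Frank and Tardos [5] and Jiang [10] use rationality. Dadush, Végh and Zambelli [2] obtain exact dual certificates, with a bound depending on a condition measure of the constraint matrix.

We prove that no such structure is needed to reach $\nu=0$. The number of calls is polynomial in $n$ and linear in $\log(R/\varepsilon)$, uniformly over all convex functions (Theorem 1). To our knowledge, this is the first function-independent bound for this task that is not exponential in $n$. We count oracle calls and allow exact real computation between them. We do not claim a polynomial bound on arithmetic operations.

The obstacle is that a cutting plane method can spend arbitrarily many calls making an already thin set thinner. Subgradients from opposite sides of the set can be combined into a vector that points along it. However, this vector can be arbitrarily short, and it does not define a valid central cut.

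We therefore localize an intersection of *translated* level sets. Translating a level set also translates its cut, so opposite cuts can be pushed together until their combination becomes effective. This may shrink the set by an arbitrarily small factor in one step, and the main task is to keep an inscribed body on the same scale. We construct one by moving sampled points along their own supporting hyperplanes, a move that cannot decrease $f$.

Several auxiliary tools are borrowed. The rounding step follows [8, 17]. Separating thin from thick directions, and measuring progress by the volume of a parallel body, are ideas from [19] and [18]. That a convex function is nearly flat at a random point is used in [15, 16]. Our deterministic search for such a point adapts the pyramid construction of [23].

Section 2 collects preliminaries, and Section 3 describes the method. Section 4 analyzes it, Section 5 gives applications, and Section 6 concludes.

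## 2 Preliminaries

Throughout, $n\ge2$, $B(x,r)$ is the closed Euclidean ball, and $B:=B(0,1)$. For a compact convex set $Q$, we write $\omega(Q,a):=\max_{p,p'\in Q}\langle a,p-p'\rangle$. The map $g$ is a fixed measurable selection of $\partial f$.

**Definition 1.** An *$\varepsilon$-certificate* consists of a center $x$, at most $n+1$ points $y_j\in B(x,\varepsilon)$, and weights $\lambda_j>0$ such that $\sum_j\lambda_j=1$ and $\sum_j\lambda_jg(y_j)=0$.

**Assumption 1.** We are given $x_0\in\mathbb R^n$ and $R\ge\varepsilon>0$ such that
$$\{x: f(x)\le \max\nolimits_{B(x_0,\varepsilon)}f\}\subset B(x_0,R).$$

Function values are used only in comparisons. Convexity is used only through the following properties.

- **(C1)** The sets $\{y':f(y')\le f(y)\}$ are convex.
- **(C2)** If $f(y')\le f(y)$, then $\langle g(y),y'-y\rangle\le0$.
- **(C3)** If $\langle g(y),y'-y\rangle\ge0$, then $f(y')\ge f(y)$.

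We need three facts about a convex body $Q\subset\mathbb R^m$, where $1\le m\le n$.

**(G1)** If $z$ is the centroid of $Q$ and $a\neq0$, then the half-space $\langle a,x-z\rangle\le\omega(Q,a)/(10n)$ contains at most $3/4$ of the volume of $Q$.

Indeed, the part with $\langle a,x-z\rangle\le0$ has at most a fraction $1-1/e$ of the volume, by Grünbaum's theorem [9]. Taking cones over a section orthogonal to $a$ shows that its area is at most $m\|a\|\operatorname{vol}Q/\omega(Q,a)$. Hence the additional slab has at most a fraction $1/10$.

**(G2)** If $Q$ has a chord of length $l$, and its orthogonal projection along that chord has area $A$, then $\operatorname{vol}Q\ge lA/m$. This follows from the concavity of chord length on the projection.

**(G3)** There are a point $c$ and an origin-centered ellipsoid $E$ such that $c+E\subset Q\subset c+mE$ (John's theorem [11]).

The method uses the constants
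$$\kappa_0=20n^4,\quad \theta=\frac1{80n\kappa_0},\quad \kappa=\frac{2\kappa_0}{\theta},\quad \Lambda=8\kappa,\quad \gamma=\frac1{20n},\quad \Gamma=\frac{3\Lambda}{\gamma},$$
$$\eta=\frac{\gamma}{8n\Gamma},\quad \sigma=\frac{\eta}{4n},\quad \rho=\frac{\sigma}{100n^2\Lambda^2},\quad r=\frac{\rho\sigma}{2\Lambda^2},\quad \ell=\frac{r}{4n\Gamma\Lambda}.$$
Each lies between $n^{-O(1)}$ and $n^{O(1)}$. We also set
$$J=\lceil 7n\ln\kappa_0\rceil,\qquad \delta=\frac{\varepsilon^2}{10^6n^6R}.$$

## 3 The Shifted Bundle (SB) method

An iteration first rounds the current localization set and chooses a center. It then builds a local model by sampling, and improves that model until it yields a cut in a thick direction. If the oracle ever returns a zero subgradient, the method stops with a one-point certificate.

### 3.1 Bundles of shifted level sets

An *element* is a pair $(y,u)$, where $y$ has been queried and $u\in\mathbb R^n$ is a *shift*. It defines a convex set and a cut:
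$$K(y,u):=\{x:f(x+u)\le f(y)\},\qquad H(y,u):=\{x:\langle g(y),x+u-y\rangle\le0\}.$$
By (C2), $K(y,u)\subset H(y,u)$.

The initial element is $(y_0,0)$, where $y_0$ has the largest value among the $2n$ points $x_0\pm\varepsilon e_i$. A *bundle* is a finite set of elements containing this one. With intersections taken over the bundle, put
$$D:=\bigcap K(y,u),\qquad P:=B(x_0,R)\cap\bigcap H(y,u).$$
Assumption 1 gives $D\subset P$. The set $P$ is known explicitly. We also maintain a known convex body $I\subset D$, which initially is $\operatorname{conv}\{x_0\pm\varepsilon e_i\}$.

To *test* a point $x$, query $x+u$ for every distinct shift $u$ in the bundle. The test passes if $x\in D$. Otherwise $f(x+u)>f(y)$ for some element $(y,u)$, and we add the element $(x+u,u)$. A failed test thus cuts $P$ by a hyperplane through $x$. It leaves $D$ unchanged and creates no new shift.

### 3.2 Rounding and selection of elements

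Repeat the following while some $a\ne0$ satisfies $\omega(I,a)<\omega(P,a)/(10n^2)$. Choose $p,p'\in P$ attaining $\omega(P,a)$, let $z$ be the centroid of $P$, and test the two points
$$z^\pm:=z\pm\frac{p-p'}{10n}.$$
If both pass, replace $I$ by $\operatorname{conv}(I\cup\{z^+,z^-\})$.

On exit, $P-P\subset10n^2(I-I)$. Applying (G3) to $I$ gives $c+E\subset I$ and $P\subset c+20n^3E$.

In every $J$-th iteration, we then discard elements. Circumscribe a box about $c+20n^3E$ along its principal axes. Each of the $2n$ open half-spaces beyond its facets is disjoint from $P$. By Helly's theorem, each is already disjoint from the intersection of $B(x_0,R)$ with at most $n+1$ cuts. Keep only the corresponding elements and the initial one. This can only enlarge $D$.

Whether or not elements were discarded, we now have
$$c+E\subset I\subset D\subset P\subset c+\kappa_0E. \tag{3}$$

### 3.3 Choosing a center

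Let $S$ be the span of the principal axes of $E$ whose semi-length is at most $\delta$. Put $T:=S^\perp$, $k:=\dim S$ and $d:=\dim T$. These are the thin and the thick directions. Let $\bar z$ be the centroid of
$$\widehat P:=P+\frac{\delta}{10n}B,$$
and put $z_1:=(1-\theta)\bar z+\theta c$.

Keeping these points fixed, repeatedly test the centroid of the section $P\cap(z_1+S)$. Continue as long as $\bar z+S$ meets $P$ and no test has passed.

If $\bar z+S$ misses $P$, the iteration ends; we call this a *null step*. Otherwise we have found $x_1\in D\cap(z_1+S)$, and we set $o:=(1-\theta)x_1+\theta c$. By (3),
$$o+\theta E\subset D\subset P\subset o+2\kappa_0E.$$

For the rest of the iteration we use *working coordinates*. Move the origin to $o$, and rescale the principal axes so that $\theta E$ becomes $B$. The function, the shifts and the subgradients are transformed accordingly. The spaces $S$ and $T$ remain orthogonal, volume ratios are unchanged, and
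$$B\subset D\subset P\subset\kappa B. \tag{4}$$

If $S=\{0\}$, query the points $\pm e_i$, and let $y$ be the one with the largest value. Add $(y,0)$, set $I:=\operatorname{conv}\{\pm e_i\}$, and end the iteration. In the next two subsections, $k\ge1$.

### 3.4 Constructing a local model by sampling

Fix a unit vector $v\in S$. By (4), a test at $2\kappa v$ exhibits an element $(y,u)$ with $2\kappa v\notin K(y,u)$. Write
$$F(q):=f(q+u),\qquad \Omega:=B(4\kappa v,1/2).$$

No point $q\in\Omega$ belongs to $K(y,u)$. Otherwise, the midpoint $2\kappa v$ of $q$ and $4\kappa v-q\in B$ would belong to it as well. Hence $F(q)$ exceeds every value of $F$ on $B$. It follows from (C2) and (C3) that $g=g(q+u)$ is nonzero and satisfies $\langle g,q\rangle\ge\|g\|$. Thus $4\kappa\langle g,v\rangle\ge\|g\|/2$, and we can normalize:
$$a(q):=\frac{g(q+u)}{\langle g(q+u),v\rangle},\qquad \langle a(q),v\rangle=1,\qquad \|a(q)\|\le\Lambda. \tag{5}$$
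By (C3), for $q,q'\in\Omega$,
$$q'-q=\mu v+\xi,\quad \Lambda\|\xi\|\le\mu\quad\Longrightarrow\quad F(q')\ge F(q). \tag{6}$$

Complete $v$ to an orthonormal basis $v,e_1,\dots,e_{k-1}$ of $S$. A point $q\in S\cap B(4\kappa v,1/8)$ is called *flat with slopes* $m_1,\dots,m_{k-1}$ if
$$F\bigl(q\pm\rho(e_i-m_iv)-\rho\sigma v\bigr)\le F(q)\quad\text{for all $i$ and both signs}. \tag{7}$$

To find such a point, sample $q$ uniformly from the cube in $S$ with center $4\kappa v$, side $1/(4\sqrt n)$ and edges along this basis. Check (7) with $m_i=\langle a(q),e_i\rangle$, and repeat until it holds. Lemma 2 also gives a deterministic alternative. Then set
$$q^0:=q+\Lambda rv.$$
We call $(v,u,q^0)$ a *probe*. Objects belonging to the $j$-th probe carry the index $j$.

The directions $v$ are chosen adaptively. For the probes found so far, let
$$Q:=\{s\in S:\ \|s\|\le10n,\ \ \langle a_j(q_j^0),s\rangle\le1\text{ for all }j\}.$$
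Suppose $Q$ contains a point $s_0$ of norm $10n$, and let $z$ be the centroid of $Q$. One of the two points $s=z\pm s_0/(10n)$ has norm at least $1$. Add a probe in the direction $v=s/\|s\|$, and repeat. Let $N$ be the number of probes when no such $s_0$ remains.

### 3.5 Improvement process

For current probe positions $q_j$, put $a_j:=a_j(q_j)$ and
$$C:=T\cap\operatorname{conv}\{a_1,\dots,a_N\},\qquad \tau:=\max_{b\in C}\|b\|.$$
Thus $C$ consists of the aggregate subgradients whose thin components cancel. It is nonempty by Lemma 4. For $w\in T$, linear programming duality gives
$$\varphi(w):=\max_{b\in C}\langle b,w\rangle=\min_{s\in S}\max_j\langle a_j,w+s\rangle. \tag{8}$$

The process starts at the positions $q_j^0$, with $p_0:=0$, and makes $d$ moves. **If $0\in C$ initially or after any move, the whole method stops.**

To make move $i$, take a longest vector $b\in C$. Choose a unit vector $e\in T$ that is orthogonal to $w_1,\dots,w_{i-1}$ and satisfies $\langle b,e\rangle\ge0$. Let $w_i$ be the vector of length $\ell$ in the direction of $b/\|b\|+e/(4n)$. Then
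$$\varphi(w_i)\ge\Bigl(1-\frac1{4n}\Bigr)\tau\ell,\qquad \operatorname{dist}\bigl(w_i,\operatorname{span}\{w_1,\dots,w_{i-1}\}\bigr)\ge\frac{\ell}{5n}. \tag{9}$$
Let $s_i$ attain the minimum in (8) for $w_i$, and set
$$\alpha_j^i:=\langle a_j,w_i+s_i\rangle,\qquad q_j^i:=q_j^{i-1}+w_i+s_i-\alpha_j^iv_j,\qquad p_i:=p_{i-1}+w_i+s_i. \tag{10}$$
By (5), each probe moves within its own supporting hyperplane. Query the new positions, and denote the new value of $\tau$ by $\tau_i$. The initial value is $\tau_0$.

If the method has not stopped after $d$ moves, then $\tau_d>0$. Put $h:=\tau_dr/(2\Lambda)$, add the $N$ elements
$$\bigl(q_j^d+u_j,\ \ u_j+q_j^d-p_d-2hv_j\bigr), \tag{11}$$
and set
$$I:=\operatorname{conv}\{p_0,\dots,p_d\}+\frac h\Lambda B. \tag{12}$$

### 3.6 The SB algorithm

> **Algorithm 1.** Initialize the bundle and $I$ as in Section 3.1. For $t=1,2,\dots$:
>
> 1. Round. If $J$ divides $t$, discard elements.
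> 2. Search for a center. After a null step, begin the next iteration.
> 3. If $S=\{0\}$, make the update in Section 3.3 and begin the next iteration.
> 4. Construct the probes and run the improvement process. If $0\in C$ after $i\ge0$ moves, stop with center $p_i$ and points $q_j^i+u_j$, expressed in the original coordinates.
> 5. Make the updates (11) and (12).

## 4 Convergence analysis

We first bound the cost of the auxiliary loops. Next, we show that the updates preserve an inscribed body of comparable volume. Finally, we bound the number of iterations.

**Lemma 1.** *Rounding takes $O(1+\log(\operatorname{vol}P/\operatorname{vol}I))$ tests, with the volumes measured on entry. The search for a center takes $O(n\log n)$ tests.*

*Proof.* If one of $z^\pm$ fails, then (G1) shows that $\operatorname{vol}P$ is multiplied by at most $3/4$. Suppose that both pass, and let $\zeta=z^+-z^-$. Then
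$$\langle a,\zeta\rangle=\frac{\omega(P,a)}{5n}>2n\,\omega(I,a).$$
Every chord of $I$ parallel to $\zeta$ therefore has length at most $\|\zeta\|/(2n)$. By (G2), the update at least doubles $\operatorname{vol}I$. Since $I\subset P$, the first claim follows.

Now suppose that $x\in P\cap(\bar z+S)$. Then $P$ contains the ellipsoid $(1-\theta)x+\theta(c+E)$, whose center lies in $z_1+S$. Hence the section $P\cap(z_1+S)$ contains a translate of $\theta(E\cap S)$. By (3), it is contained in a translate of $\kappa_0(E\cap S)$.

If a failed test has a normal orthogonal to $S$, its hyperplane contains $z_1+S$. No such ellipsoid then remains in $P$, so the loop ends. This includes the case $k=0$. Every other failed test multiplies the $k$-dimensional volume of the section by at most $3/4$. There are thus $O(1+k\log(\kappa_0/\theta))$ tests. ∎

Lemmas 2–6 are stated in working coordinates. We write $\pi_S$ for the orthogonal projection onto $S$.

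**Lemma 2.** *Consider the construction of one probe.*

*(a) A sampled point satisfies (7) with probability at least $1/2$.*

*(b) A flat point can also be found deterministically with $n^{O(1)}$ calls.*

*(c) For all $q',q''\in B(q^0,r)$, we have $\|\pi_S(a(q')-a(q''))\|\le\eta$.*

*Proof.* (a) All the points considered lie in $\Omega$. If (7) fails, then for some $e\in\{\pm e_i\}$ and $m=\langle a(q),e\rangle$,
$$F\bigl(q+\rho(e-(m+\sigma)v)\bigr)>F(q).$$
Choose $m'\in\sigma\mathbb Z\cap(m,m+\sigma]$ and put $\zeta=e-m'v$. By (5) and (6),
$$\langle a(q),\zeta\rangle<0,\qquad F(q+\rho\zeta)>F(q). \tag{13}$$
Since $|m'|\le\Lambda+1$, there are at most $6n\Lambda/\sigma$ possible vectors $\zeta$. Each satisfies $\|\zeta\|_1\le2\Lambda$ in the basis of the cube.

Fix $\zeta$. Two points $q$ and $q+\mu\zeta$ with $\mu>\rho$ cannot both satisfy (13). Indeed, (C3) at the second point would give $F(q+\mu\zeta)\le F(q)$. Then (C1) would give $F(q+\rho\zeta)\le F(q)$.

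Hence (13) holds on a set of length at most $\rho\|\zeta\|$ on each line parallel to $\zeta$. A $k$-cube of side $l$ has projected area $l^{k-1}\|\zeta\|_1/\|\zeta\|$ along $\zeta$. The probability of (13) is therefore at most $8\sqrt n\Lambda\rho$. Summing over $\zeta$ bounds the failure probability by $48n^{3/2}\Lambda^2\rho/\sigma\le1/2$.

(b) For $q\in S$, write $q=(4\kappa+\mu)v+q_\perp$ with $q_\perp\perp v$. Put $\psi(q):=\mu+16\Lambda^2\|q_\perp\|^2$. Start at $4\kappa v$, and check (7) with the slopes $m_i=32\Lambda^2\langle e_i,q\rangle$. Whenever (7) fails, move to a violating point.

Each move increases $F$ and changes $\psi$ by
$$-\rho\sigma+16\Lambda^2\rho^2\le-\rho\sigma/2.$$
We claim that $\|q_\perp\|\le1/(16\Lambda)$ and $-1/16\le\mu\le0$ throughout. If this holds at the current point, then $|m_i|\le2\Lambda$, so the next point lies in $\Omega$. There, $F>F(4\kappa v)$ and $\psi\le0$. By (6),
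$$-\Lambda\|q_\perp\|<\mu\le-16\Lambda^2\|q_\perp\|^2,$$
which proves the claim. Thus the walk stays in $B(4\kappa v,1/8)$, and $\psi\ge-1/16$. It ends after at most $1/(8\rho\sigma)$ moves.

(c) Let $q$ be the flat point, and let $q'\in B(q^0,r)$. By (6), $F(q')\ge F(q)$. Also, $\|q'-q\|\le2\Lambda r=\rho\sigma/\Lambda$. Applying (C2) at $q'$ to the points in (7) gives
$$\pm\rho\bigl(\langle a(q'),e_i\rangle-m_i\bigr)\le\rho\sigma+\Lambda\|q'-q\|\le2\rho\sigma.$$
The same holds for $q''$, and both normals have $v$-component $1$. Their projections onto $S$ therefore differ by at most $4\sigma\sqrt n\le\eta$. ∎

**Lemma 3.** *We have $N=O(n\log n)$. For any positions $q_j\in B(q_j^0,r)$,*
$$\max_j\langle a_j(q_j),s\rangle\ge\gamma\|s\|\qquad\text{for all }s\in S. \tag{14}$$

*Proof.* The normal $a$ of a new probe satisfies $\langle a,s\rangle=\|s\|\ge1$ at the chosen point $s=z\pm s_0/(10n)$. Since $0,s_0\in Q$, fact (G1) shows that the volume of $Q$ in $S$ is multiplied by at most $3/4$. By (5), $Q$ always contains $S\cap\Lambda^{-1}B$. Hence $N\le k\log_{4/3}(10n\Lambda)$.

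On exit, $\max_j\langle a_j(q_j^0),s\rangle\ge\|s\|/(10n)=2\gamma\|s\|$ for all $s\in S$. Now apply Lemma 2(c) and $\eta\le\gamma$. ∎

The next lemma shows that $\tau$ controls every individual slope along an optimal direction in (8), even when $\tau$ is extremely small.

**Lemma 4.** *For any positions $q_j\in B(q_j^0,r)$, the set $C$ is nonempty and $\tau\le\Lambda$. If $w\in T$ and $s$ attains the minimum in (8), then*
$$\|w+s\|\le\Gamma\|w\|,\qquad |\langle a_j,w+s\rangle|\le\Gamma\tau\|w\|\quad\text{for all }j. \tag{15}$$

*Proof.* By (14), $\operatorname{conv}\{\pi_Sa_j\}$ contains $S\cap\gamma B$. Thus $C\neq\emptyset$, and (5) gives $\tau\le\Lambda$.

Put $\alpha_j=\langle a_j,w+s\rangle$, so that $\alpha_j\le\varphi(w)\le\tau\|w\|$. By (14),
$$\gamma\|s\|\le\max_j\bigl(\alpha_j-\langle a_j,w\rangle\bigr)\le2\Lambda\|w\|.$$
This proves the first inequality in (15).

Fix $j$ and put $\beta=\gamma/\Lambda\le1$. There is $\bar a\in\operatorname{conv}\{a_i\}$ with $\pi_S\bar a=-\beta\pi_Sa_j$. Then $b=(\beta a_j+\bar a)/(1+\beta)$ belongs to $C$, and
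$$-\tau\|w\|\le\langle b,w\rangle=\langle b,w+s\rangle\le\frac{\beta\alpha_j+\tau\|w\|}{1+\beta}.$$
Hence $\alpha_j\ge-3\tau\|w\|/\beta=-\Gamma\tau\|w\|$. ∎

**Lemma 5.** *Throughout the improvement process,*
$$q_j^i\in B(q_j^0,r/2),\qquad F_j(q_j^i)\ge F_j(q_j^{i-1}),\qquad \tau_i\ge\Bigl(1-\frac1{2n}\Bigr)\tau_{i-1}.$$
*In particular, if all $d$ moves are made, then $\tau_i\le2\tau_d$ for $0\le i\le d$.*

*Proof.* By Lemma 4, a move in (10) has length at most $2\Gamma\Lambda\ell=r/(2n)$. The first assertion follows by induction. The move of probe $j$ is orthogonal to $a_j$, so (C3) gives the second.

For the third, drop the index $i$, and mark quantities after the move by a prime. Since $F_j$ has not decreased, (C2) gives $\langle a_j',w+s-\alpha_jv_j\rangle\ge0$. By (5), this reads
$$\langle a_j',w+s\rangle\ge\alpha_j.$$
Let $s+s'$ attain the minimum defining $\varphi'(w)$. Then
$$\varphi'(w)\ge\max_j\bigl(\alpha_j+\langle a_j',s'\rangle\bigr). \tag{16}$$

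We claim that $\varphi'(w)\ge\varphi(w)-\tau\ell/(4n)$. We may assume that $\varphi'(w)<\varphi(w)\le\tau\ell$. Then (14), (15) and (16) give $\gamma\|s'\|\le2\Gamma\tau\ell$. Using Lemma 2(c) in (16), we obtain
$$\varphi'(w)\ge\max_j\langle a_j,w+s+s'\rangle-\eta\|s'\|\ge\varphi(w)-\frac{2\eta\Gamma\tau\ell}{\gamma}=\varphi(w)-\frac{\tau\ell}{4n}.$$
Together with (9), this yields $\tau'\ell\ge\varphi'(w)\ge(1-1/(2n))\tau\ell$. The last assertion follows from $(1-1/(2n))^n\ge1/2$. ∎

We come to the central estimate. The new inner and outer bodies may both be arbitrarily thin, but the factor $\tau_d^k$ cancels in the ratio of their volumes.

**Lemma 6.** *After the update in Step 3 or Step 5, we have $I\subset D$ and $\operatorname{vol}P\le n^{O(n)}\operatorname{vol}I$. Moreover, some nonzero $b\in T$ satisfies*
$$P\subset\{x:\langle b,x\rangle\le\|b\|\}. \tag{17}$$

*Proof.* In Step 3, the body $I$ lies in $B\cap K(y,0)$ and contains $n^{-1/2}B$. The claims follow from (4), with $b=g(y)$.

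Consider Step 5, and put $\beta_j^i:=\alpha_j^1+\dots+\alpha_j^i$. By (10), (15) and Lemma 5,
$$q_j^i=q_j^0+p_i-\beta_j^iv_j,\qquad |\beta_j^i-\beta_j^d|\le2n\Gamma\tau_d\ell=h. \tag{18}$$

*The inner body.* A point $x$ belongs to the set $K$ of the $j$-th new element precisely when
$$F_j(x+q_j^d-p_d-2hv_j)\le F_j(q_j^d).$$
Take $x=p_i+\xi$ with $\|\xi\|\le h/\Lambda$. By (18), the argument on the left equals $q_j^i-\mu v_j+\xi$ for some $\mu\in[h,3h]$. This point lies in $\Omega_j$, because $h\le r/2$. By (6) and Lemma 5, its value is at most $F_j(q_j^i)\le F_j(q_j^d)$.

By convexity, the body (12) lies in every new set $K$. Since $\|p_i\|\le n\Gamma\ell=r/(4\Lambda)$, it also lies in $B$, and hence in every old set $K$. Thus $I\subset D$.

By (9), the projection of $\operatorname{conv}\{p_i\}$ onto $T$ has volume at least $(\ell/(5n))^d/d!$. Let $V_k$ be the volume of the unit $k$-ball. Fubini's theorem gives
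$$\operatorname{vol}I\ge\frac1{d!}\Bigl(\frac{\ell}{5n}\Bigr)^dV_k\Bigl(\frac{\tau_dr}{2\Lambda^2}\Bigr)^k. \tag{19}$$

*The outer body.* With $a_j=a_j(q_j^d)$, the new cuts are
$$\langle a_j,x-p_d\rangle\le2h,\qquad j=1,\dots,N. \tag{20}$$
Let $b$ be a longest vector in $C$, so that $\|b\|=\tau_d>0$. The corresponding convex combination of (20) gives
$$\langle b,x\rangle\le2h+\tau_d\|p_d\|\le\tau_d.$$
This proves (17).

For $x\in P$, write $x-p_d=w+s+s'$. Here $w\in T$, the vector $s$ is a minimizer in (8) chosen for this $w$, and $s'\in S$. We have $\|w\|\le2\kappa$. By (14), (15) and (20),
$$\gamma\|s'\|\le2h+2\kappa\Gamma\tau_d\le3\kappa\Gamma\tau_d.$$
Every section of $P$ parallel to $S$ thus lies in a ball of radius $3\kappa\Gamma\tau_d/\gamma$. Since $P\subset\kappa B$,
$$\operatorname{vol}P\le(2\kappa)^dV_k\Bigl(\frac{3\kappa\Gamma\tau_d}{\gamma}\Bigr)^k.$$
Dividing by (19) completes the proof. ∎

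We now return to the original coordinates. Progress is measured by $\Phi:=\operatorname{vol}\widehat P$.

**Lemma 7.** *Unless the method stops, Steps 2–5 of an iteration multiply $\Phi$ by at most $3/4$. Rounding does not increase $\Phi$, and discarding elements multiplies it by at most $\kappa_0^n$.*

*Proof.* Let $P$ be the set at the start of Step 2, and let $P'\subset P$ be the set at the end of the iteration. For $b\in T$, write
$$\|b\|_E:=\max_{x\in E}\langle b,x\rangle\ge\delta\|b\|.$$
We claim that some nonzero $b\in T$ satisfies
$$\langle b,x-\bar z\rangle\le\frac{\|b\|_E}{10n}\qquad\text{for all }x\in P'. \tag{21}$$

After a null step, this follows by separating $P'$ from $\bar z+S$. Otherwise, (17) reads $\langle b,x-o\rangle\le\theta\|b\|_E$. By construction,
$$o-\bar z\in(2\theta-\theta^2)(c-\bar z)+S.$$
Since $\bar z\in\widehat P$, (3) gives $|\langle b,c-\bar z\rangle|\le2\kappa_0\|b\|_E$. Therefore
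$$\langle b,x-\bar z\rangle\le(\theta+4\theta\kappa_0)\|b\|_E\le\frac{\|b\|_E}{10n},$$
which proves (21).

Passing from $P'$ to $\widehat{P'}$ adds at most $\|b\|_E/(10n)$ to the bound in (21). On the other hand, $\omega(\widehat P,b)\ge2\|b\|_E$. Applying (G1) to $\widehat P$ proves the first assertion.

Rounding only decreases $P$. If $P$ is the set before elements are discarded, the new set lies in $c+\kappa_0E\subset c+\kappa_0(P-c)$. Its parallel body therefore lies in $c+\kappa_0(\widehat P-c)$. ∎

We can now prove the main result.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and let Assumption 1 hold. With probability one, Algorithm 1 terminates and yields an $\varepsilon$-certificate. The expected number of oracle calls is*
$$O\Bigl(n^4\log^3n\,\log\frac{nR}{\varepsilon}\Bigr).$$
*If sampling is replaced by the procedure of Lemma 2(b), the method is deterministic and makes at most $n^{O(1)}\log(2R/\varepsilon)$ calls. All implied constants are absolute.*

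*Proof.* *Number of iterations.* Our choice of $J$ gives $\kappa_0^n\le(4/3)^{J/2}$. By Lemma 7, the first $t$ completed iterations multiply $\Phi$ by at most $(3/4)^{t/2}$.

Initially, $\widehat P$ lies in a ball of radius $R+\delta/(10n)$. It always contains a ball of radius $\delta/(10n)$, because $P\supset I\neq\emptyset$. The number of iterations, including the last, is therefore at most
$$M:=1+7n\ln(1+10nR/\delta)=O\bigl(n\log(nR/\varepsilon)\bigr).$$

*Locality.* By (11) and (18), each shift created in Step 5 differs from an earlier shift by
$$q_j^0-(\beta_j^d+2h)v_j.$$
This vector lies in $S$ and has working norm at most $5\kappa$. Its original length is thus at most $5\kappa\theta\delta=10\kappa_0\delta$. No other step creates a new shift.

Similarly, when the method stops in Step 4, each returned point differs from the center by an existing shift plus $q_j^0-\beta_j^iv_j$. The latter vector satisfies the same bound, because $|\beta_j^i|\le n\Gamma\Lambda\ell=r/4$.

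All returned points therefore lie within $10\kappa_0\delta M$ of the center. The definition of $\delta$ gives $M\le85n^2R/\varepsilon$, and hence $10\kappa_0\delta M\le\varepsilon$.

*Exactness.* On termination in Step 4, $0\in\operatorname{conv}\{a_j\}$. The vectors $a_j$ are positive multiples of the returned subgradients, up to one common invertible linear map. Hence the origin lies in the convex hull of those subgradients. By Carathéodory's theorem, at most $n+1$ of them are needed.

*Number of calls.* After elements are discarded, there are at most $2n(n+1)+1$ shifts. Each iteration adds at most $N$. A test therefore costs
$$O(n^2+JN)=O(n^2\log^2n)$$
calls.

Initially, $\operatorname{vol}P/\operatorname{vol}I\le(\sqrt nR/\varepsilon)^n$, so the first rounding takes $O(M)$ tests. At the start of every later iteration, this ratio is $n^{O(n)}$. This follows from (3) after a null step, and from Lemma 6 otherwise. By Lemmas 1 and 3, each iteration uses $O(n\log n)$ tests, apart from that first rounding.

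By Lemma 2(a), a probe needs $O(n)$ further calls in expectation. The improvement process needs $O(nN)$ calls. The expected total is thus $O(Mn^3\log^3n)$. With Lemma 2(b), the cost of a probe becomes $n^{O(1)}$, and all the other estimates are unchanged. ∎

**Remark 1 (Optimality in $R/\varepsilon$).** Deterministic minimization of $1$-Lipschitz convex functions over $B$ to accuracy $6\varepsilon$ requires $\Omega(n\log(1/\varepsilon))$ calls, once $\varepsilon$ is sufficiently small in terms of $n$ [23].

For such a function $f_0$, put $f=f_0+2\max\{\|\cdot\|-1,0\}$. Then $f$ is $3$-Lipschitz and satisfies Assumption 1 with $x_0=0$ and $R=3$. Averaging the subgradient inequalities in an $\varepsilon$-certificate with center $x$ gives $f(x)\le\min f+6\varepsilon$. The projection of $x$ onto $B$ is then $6\varepsilon$-optimal for $f_0$. Hence the logarithmic dependence in the deterministic bound cannot be improved.

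**Remark 2 (Constraints).** The proof applies to any function with values in a totally ordered set that satisfies (C1)–(C3). For example, let $X$ be a known closed convex set with $B(x_0,2\varepsilon)\subset X\subset B(x_0,R)$. Order the points of $X$ by $f$, and place all other points above them, ordered by distance to $X$. Outside $X$, use the normal $y-\operatorname{proj}_X(y)$ in place of $g(y)$.

The method then returns a vanishing convex combination of subgradients and normals. Every normal in it has positive inner product with $x-x_0$, where $x$ is the center. The subgradients therefore have positive total weight. No assumption on the level sets of $f$ is needed in this case.

## 5 Applications

We first return to finite termination. Let $f$ be a maximum of finitely many affine functions, and call the set where a piece is active its *cell*.

Let $\varepsilon_f$ be the supremum of the radii $\varepsilon$ for which any family of cells meeting a common ball of radius $\varepsilon$ has a common point. This number depends only on the cells. It is positive: for a family with empty intersection, minimizing the largest $\ell_\infty$-distance to its members is a linear program with positive value.

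**Corollary 1.** *Let $f$ be piecewise linear and convex, and let Assumption 1 hold with $\varepsilon<\varepsilon_f$. The certificate of Theorem 1 gives the exact optimal value*
$$\min f=\sum_j\lambda_j\bigl(f(y_j)-\langle g(y_j),y_j\rangle\bigr). \tag{22}$$
*Suppose also that the oracle returns gradients of active pieces, and that no $n$ of the pieces' gradients contain the origin in their convex hull. Then the minimizer is the unique solution $z$ of*
$$f(y_j)+\langle g(y_j),z-y_j\rangle=\min f\qquad\text{for all }j.$$

*Proof.* All the pieces active at any of the points $y_j$ are active at one common point $z$. Hence $g(y_j)\in\partial f(z)$ and
$$f(z)=f(y_j)+\langle g(y_j),z-y_j\rangle\qquad\text{for all }j.$$
Averaging gives $0\in\partial f(z)$ and (22). Since all weights are positive, every minimizer satisfies the same equations.

Under the additional hypothesis, the vectors $g(y_j)$ span $\mathbb R^n$. Otherwise, Carathéodory's theorem would express the origin using at most $n$ of them. The solution is therefore unique. ∎

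This is a quantitative counterpart of the finite termination discussed in [12, 20]. For a fixed cell decomposition and a fixed $R$, the bound is the same for all slopes, however small the resulting sharpness modulus.

For some nonpolyhedral functions, the certificate controls the distance to the solution set without any growth condition.

**Corollary 2.** *Let $f(x)=\sum_{i=1}^n\phi_i(\langle w_i,x\rangle)$, where the orthonormal basis $w_1,\dots,w_n$ and the convex functions $\phi_i$ are unknown. Under Assumption 1, the center returned in Theorem 1 is within $\sqrt n\,\varepsilon$ of a minimizer.*

*Proof.* For each $i$, the numbers $\langle w_i,g(y_j)\rangle$ are subgradients of $\phi_i$ at points within $\varepsilon$ of $\langle w_i,x\rangle$. A convex combination of these numbers is zero. Hence $\phi_i$ has a minimizer in that interval. Combining the $n$ coordinates proves the claim. ∎

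Finally, consider Lagrangian relaxation. Here
$$f(y)=\max_{z\in Z}\{c_0(z)+\langle y,G(z)\rangle\},$$
and the oracle returns $G(z)$ for a maximizer $z$. Under Assumption 1, Theorem 1 gives at most $n+1$ points $z_j$ with $\sum_j\lambda_jG(z_j)=0$. Their mixture satisfies the relaxed constraints exactly. Moreover, each $z_j$ is an exact Lagrangian maximizer at a multiplier within $\varepsilon$ of one common multiplier.

## 6 Conclusion

For every convex function satisfying Assumption 1, Goldstein's stopping test can be met with zero tolerance. The number of oracle calls is polynomial in the dimension, logarithmic in $R/\varepsilon$, and otherwise independent of the function. The proof rests on shifted level sets, which turn an arbitrarily short aggregate subgradient into an effective cut.

Two questions remain. The optimal power of $n$ lies between one and four, if the deterministic lower bound is used as the benchmark, and we have not determined it. We also compute centroids and solve the auxiliary problems exactly, so a version with a comparable bound on arithmetic operations requires further work.
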